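# Circular colourings and the worst-case convergence time of push-sum with communication delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regret bounds for distributed optimization over delayed networks contain a factor $1/(1-\sigma)$, where $\sigma$ is the convergence rate of push-sum on an enlarged graph. This paper asks how large that factor really is when the network and the weights are fixed and each message takes between $\ell$ and $\mu$ iterations. For a bidirectional network with self-weight $q$ and circular chromatic number $\chi$, the worst case is
$$\Theta\big(\mu\,q^{-\gamma\mu}\big),\qquad \gamma=\frac{\chi}{2(\chi-1)},$$
when $\ell/\mu$ stays below $1/(\chi-1)$. Above this threshold, the exponent drops discontinuously to $\gamma=1/2$. The lower bounds hold for all edge weights. Below the threshold, the upper bound needs an explicit weight condition, which is automatic if the graph is bipartite or $\ell$ exceeds a constant, and which cannot be omitted. For directed networks of $N$ agents, the largest exponent is $N/2$. The same results hold for the classical delayed consensus iteration, and computing the exponent is NP-hard.

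## 1 | INTRODUCTION

Push-sum lets a group of agents compute an average using only column stochastic weights [1], and it underlies many distributed optimization methods [2]. Inoue, Hayashi and Takai [3] use it to track dual variables and coupled constraints in online optimization with bandit feedback and communication delays. They store the messages in transit at virtual agents and invoke geometric convergence, at an unspecified rate $\sigma$, on the resulting enlarged graph. Their bounds display polynomial factors of the delay bound $\mu$, but they also contain $1/(1-\sigma)$. We ask how this factor depends on $\mu$, and which property of the network controls the dependence.

The available estimates are one-sided. For a fixed network of $N$ agents with smallest weight $w$, the analysis of Nedić and Ozdaglar [4] gives $1/(1-\sigma)=O(\mu w^{-N\mu})$, and bounds of this form are used for delayed push-sum optimization [5]. Hadjicostis and Charalambous proved exact averaging under bounded delays, and noted that they had not characterized the worst delays [6]. Assran and Rabbat obtained geometric rates under asynchrony [7]. Tsianos and Rabbat gave a polynomial bound for constant delays and a pessimistic geometric rate for varying delays [8].

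Sharp rates and lower bounds are known in other settings. For stationary random matrices, the rate of ratio consensus has been related to a gap between Lyapunov exponents [9]. Switching graphs can force a consensus time exponential in $N$ [10]. The closest precedent for our lower bound is the example of Bertsekas and Tsitsiklis in which two agents nearly exchange their values between rare communications ([11], Chapter 7, Example 1.2; see also [12]). To our knowledge, the worst-case dependence on $\mu$ for a given network has not been determined.

The contributions are as follows.

- For bidirectional networks with equal self-weights, we determine the worst-case convergence time up to a constant factor, under an explicit weight condition. Its exponent is a function of the circular chromatic number [13, 14] and is at most $1$, in place of the exponent $N$ above. It jumps when the ratio of the longest to the shortest transit time crosses $\chi-1$.
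- We show that the convergence time is exponential in $\mu$ on every strongly connected network, including complete graphs. The largest exponent is $N/2$, attained by the directed ring.

Circular colourings are known to describe periodic schedules of conflicting tasks [15, 16], and our proof uses their relation to orientations [17]. The main new step is to extract such an orientation from an arbitrary, possibly aperiodic, delay pattern under which convergence is slow.

Section 2 describes the network, and Section 3 the algorithm. Section 4 states the results, whose longer proofs are in the appendices. Section 5 gives examples, and Section 6 concludes.

## 2 | PROBLEM FORMULATION

### 2.1 | Notations

We write $[x]_+=\max\{x,0\}$. For a vector $v$, $\operatorname{osc}v$ is its largest entry minus its smallest. Times are integers. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the weight matrix and on the fixed parameters $\eta\in(0,1)$ and $\gamma$, but not on $\mu$, $\ell$ or the iteration. All estimates are for sufficiently large $\mu$.

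### 2.2 | Multiagent system

The agents $\mathcal I=\{1,\dots,N\}$, $N\ge2$, communicate over a fixed loopless directed graph $\mathcal G=(\mathcal I,\mathcal E)$. Agent $j$ sends to agent $i$ if $(j,i)\in\mathcal E$. The graph is *bidirectional* if the reverse of every edge is an edge.

**Assumption 1.** The graph $\mathcal G$ is strongly connected. The matrix $Q=[q_{ij}]$ is column stochastic, and $q_{ij}>0$ exactly when $(j,i)\in\mathcal E$ or $i=j$.

We put
$$p=\min_{(j,i)\in\mathcal E}q_{ij},\qquad q=\min_i q_{ii},\qquad \bar q=\max_i q_{ii}<1 .$$
Our upper and lower bounds match when $q=\bar q$. This covers equal weights on a regular graph, and any rule in which all agents keep the same fraction of their mass.

### 2.3 | Circular colouring

The circular chromatic number $\chi$ of a bidirectional graph is defined by
$$\frac1\chi=\max_{f\in\mathbb R^N}\ \min_{(j,i)\in\mathcal E}\operatorname{dist}(f_i-f_j,\mathbb Z). \tag{1}$$
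Thus the agents are placed on a circle of length one, with neighbours as far apart as possible. The ordinary chromatic number equals $\lceil\chi\rceil$, and $\chi=2$ exactly for bipartite graphs [13, 14]. We define
$$\gamma_{\mathcal G}=\frac{\chi}{2(\chi-1)}\in\left(\tfrac12,1\right].$$

## 3 | PUSH-SUM WITH COMMUNICATION DELAYS

The message sent from $j$ to $i$ at iteration $k$ is delivered once, at iteration $k+d_{ij}^{(k)}$. A choice of all these transit times is called a *schedule*.

**Assumption 2.** For all $k$, we have $d_{jj}^{(k)}=1$, and $1\le\ell\le d_{ij}^{(k)}\le\mu$ for $(j,i)\in\mathcal E$.

The case $\ell=1$ is the enlarged-graph model of [3, Section 4], with delays $d_{ij}^{(k)}-1\in\{0,\dots,\mu-1\}$. A larger $\ell$ represents a minimum latency.

> **ALGORITHM 1** Push-sum with delays [6].
>
> **Require:** $y_i^{(0)}\in\mathbb R$ and $\psi_i^{(0)}=1$ for $i\in\mathcal I$, with no messages in transit.
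>
> **for** $k=0,1,\dots$, each agent $j$ **do**
>
> 1. Output $y_j^{(k)}/\psi_j^{(k)}$.
> 2. Send $q_{ij}\,(y_j^{(k)},\psi_j^{(k)})$ to every $i$ with $q_{ij}>0$, including itself.
> 3. Let $(y_j^{(k+1)},\psi_j^{(k+1)})$ be the sum of the pairs delivered to $j$ at iteration $k+1$.
>
> **end for**

The constraint-tracking recursion analysed in [3] reduces to this iteration when the local constraint values are constant. With $\bar y=\frac1N\sum_i y_i^{(0)}$, we measure the recent error by
$$\mathrm{Err}(k)=\max\left\{\big|y_i^{(s)}/\psi_i^{(s)}-\bar y\big| : i\in\mathcal I,\ [k-\mu]_+\le s\le k\right\}.$$

## 4 | CONVERGENCE ANALYSIS

The enlarged graph has nodes $(i,h)$ with $i\in\mathcal I$ and $0\le h<\mu$. Node $(i,0)$ is agent $i$, and node $(i,h)$ holds the mass due at $i$ in $h$ iterations. The column stochastic matrix $\breve Q^{(k)}$ moves all the mass at $(i,h)$ to $(i,h-1)$ for $h\ge1$. It moves a fraction $q_{ij}$ of the mass at $(j,0)$ to $(i,d_{ij}^{(k)}-1)$. Algorithm 1 becomes
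$$\breve y^{(k+1)}=\breve Q^{(k)}\breve y^{(k)},\qquad \breve\psi^{(k+1)}=\breve Q^{(k)}\breve\psi^{(k)} .$$

Let $\Delta(t)$ be the maximum of $\operatorname{osc}(v\breve Q^{(t-1)}\cdots\breve Q^{(0)})$ over all schedules and all row vectors $v\in[0,1]^{\mu N}$. Equivalently, it is the largest possible total variation distance between two columns of the product. Since $\Delta$ is submultiplicative, we can define
$$\sigma_*=\lim_{t\to\infty}\Delta(t)^{1/t}=\inf_{t\ge1}\Delta(t)^{1/t},\qquad \mathcal T=\frac1{1-\sigma_*}. \tag{2}$$
A geometric estimate of the type in [3, Lemma 3] holds for all schedules if $\sigma>\sigma_*$, and cannot do so if $\sigma<\sigma_*$. We call $\mathcal T$ the *worst-case convergence time*.

A function $\phi_j(k)$ of the agent and the time is *harmonic at time $k$* if
$$\phi_j(k)=\sum_{i}q_{ij}\,\phi_i\big(k+d_{ij}^{(k)}\big)\qquad\text{for all } j\in\mathcal I. \tag{3}$$
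Let $\Phi^{(k)}$ be the row vector whose entry at $(i,h)$ is $\phi_i(k+h)$.

**Lemma 1.** *Equation (3) is equivalent to $\Phi^{(k)}=\Phi^{(k+1)}\breve Q^{(k)}$. As long as it holds, $\min\Phi^{(k)}$ is non-increasing in $k$, $\max\Phi^{(k)}$ is non-decreasing, and $\Phi^{(k)}\breve y^{(k)}$ and $\Phi^{(k)}\breve\psi^{(k)}$ are constant.*

*Proof.* The entries with $h\ge1$ agree by definition, and those with $h=0$ give (3). The other claims follow from this identity and column stochasticity. □

With time reversed, (3) is the classical consensus iteration with row stochastic weights $Q^\top$ and outdated values [4, 11]. Hence $\mathcal T$ is also the worst-case convergence time of that iteration.

The next lemma constructs slow schedules.

**Lemma 2.** *Under Assumptions 1 and 2, suppose that there are integers $D\in[\mu/3,N\mu]$, $\theta_i$ and $\tau_{ij}$ such that, for all $(j,i)\in\mathcal E$,*
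$$\tau_{ij}\equiv\theta_i-\theta_j \pmod{2D},\qquad \ell+\eta\mu\le\tau_{ij}\le\mu. \tag{4}$$
*Then $\mathcal T\ge c\mu\bar q^{-D}$. Moreover, for some schedule and some $y^{(0)}\in\{0,1\}^N$,*
$$\mathrm{Err}(k)\ge c\exp\big(-Ck\bar q^{D}/\mu\big)\qquad\text{for all }k\ge0. \tag{5}$$

The proof is in Appendix A. Each agent's time is divided into alternating red and blue slots of length $D$, and every message arrives in a slot of the colour in which it was sent. The network then carries two almost independent averaging processes.

This picture also suggests why colourings matter. For $2D-\mu$ iterations after a red slot of an agent begins, no message can reach its next red slot. Its neighbours should not begin their own red slots during that time. Neighbours therefore occupy disjoint arcs of length $2D-\mu$ on a circle of length $2D$, which requires $D\le\gamma_{\mathcal G}\mu$. The following lemma gives upper bounds that are valid for all schedules.

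**Lemma 3.** *Under Assumptions 1 and 2, we have $\mathcal T\le C\mu q^{-\gamma\mu}$ in each of the following cases.*

1. *$\gamma=N/2$.*
2. *$\mathcal G$ is bidirectional, $\gamma\in[\gamma_{\mathcal G},1]$, and $q^{1-\beta}+p\,q^{-\beta\ell}>1$, where $\beta=2-1/\gamma$.*
3. *$\mathcal G$ is bidirectional, $\gamma=1/2$, and $\ell/\mu\ge1/(\chi-1)+\eta$.*

The proof is in Appendix B. Combining the two lemmas gives the main results.

**Theorem 1.** *Under Assumptions 1 and 2, if $\ell\le(1-\eta)\mu$, then*
$$c\,\mu\,\bar q^{-\mu/2}\le\mathcal T\le C\,\mu\,q^{-N\mu/2}.$$
*For the directed ring with $q=\bar q$, we have $\mathcal T=\Theta(\mu q^{-N\mu/2})$.*

**Theorem 2.** *Under Assumptions 1 and 2, let $\mathcal G$ be bidirectional with circular chromatic number $\chi$.*

1. *If $\ell/\mu\le 1/(\chi-1)-\eta$, then $\mathcal T\ge c\,\mu\,\bar q^{-\gamma_{\mathcal G}\mu}$. If in addition*
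$$q^{1-2/\chi}+p\,q^{-2\ell/\chi}>1, \tag{6}$$
*then $\mathcal T\le C\,\mu\,q^{-\gamma_{\mathcal G}\mu}$.*
2. *If $1/(\chi-1)+\eta\le\ell/\mu\le1-\eta$, then $c\,\mu\,\bar q^{-\mu/2}\le\mathcal T\le C\,\mu\,q^{-\mu/2}$.*

Both theorems are proved in Appendix C.

Condition (6) does not involve $\mu$. It holds for all weights on a bipartite graph, and on any graph once $\ell\ge\frac\chi2\cdot\frac{\log p}{\log q}$. Section 5 shows that it covers standard weights with $\ell=1$ on many graphs, and that it cannot be deleted.

By (5), the lower bounds are visible in the agents' outputs. In the setting of [3], they show that the factor $1/(1-\sigma)$ is necessarily exponential in $\mu$. We do not claim a lower bound on the regret itself.

**Corollary 1.** *Let $\ell=1$. Given a rational matrix $Q$ with constant diagonal $q$ on a bidirectional graph, it is NP-hard to decide whether $\mathcal T=\Omega(q^{-3\mu/4})$ as $\mu\to\infty$.*

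*Proof.* Given a connected graph, set $q=N^{-2}$ and divide each agent's remaining weight equally among its neighbours. Then $p>1/N=q^{1/2}$. If the graph is 3-colourable, then $\gamma_{\mathcal G}\ge3/4$, and Theorem 2 gives a positive answer. Otherwise, $\gamma=\max\{\gamma_{\mathcal G},2/3\}$ is less than $3/4$ and has $\beta\ge1/2$. Case 2 of Lemma 3 then gives a negative answer. □

## 5 | NUMERICAL EXAMPLE

The values below follow from exact formulas and the theorems.

First, take two agents with all weights $1/2$, and deliver every message between them at the next multiple of $\mu$. Over one period, $y_1-y_2$ is multiplied by $-(1-2^{1-\mu})$, while $\psi$ returns to $(1,1)$. Without delays, averaging takes one iteration. With delays of at most 10 iterations ($\mu=11$), halving the disagreement takes about $7.8\times10^3$ iterations. With $\mu=31$, it takes about $2.3\times10^{10}$.

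Next, take $\ell=1$ and equal weights $1/(d+1)$ on a $d$-regular graph. Condition (6) becomes $(d+1)^{1-2/\chi}<2$. It holds for every bipartite graph, and for every 3-colourable graph with $d\le6$.

**TABLE 1** Worst-case convergence time with equal weights and $\ell=1$.

| Network | $\chi$ | Order of $\mathcal T$ |
|---|---|---|
| $d$-regular bipartite graph | $2$ | $\mu\,(d+1)^{\mu}$ |
| Bidirectional ring, $N$ even | $2$ | $\mu\,3^{\mu}$ |
| Bidirectional ring, $N$ odd | $2N/(N-1)$ | $\mu\,3^{N\mu/(N+1)}$ |
| Petersen graph | $3$ | $\mu\,4^{3\mu/4}$ |
| Directed ring | not applicable | $\mu\,2^{N\mu/2}$ |

On the triangle, the order is $\mu3^{3\mu/4}$ for any fixed ratio $\ell/\mu<1/2$. It is $\mu3^{\mu/2}$ for any fixed ratio in $(1/2,1)$.

Finally, we show that some weight condition is necessary. Take $\ell=1$ and a triangle with one weak link:
$$Q=\begin{bmatrix}1/3&7/12&7/12\\ 1/3&1/3&1/12\\ 1/3&1/12&1/3\end{bmatrix}.$$
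Give the link between agents 2 and 3 transit time $1$ in both directions. Every harmonic function of the two-agent network with self-weights $1/3$ and $5/12$ then yields one on the triangle, with $\phi_2=\phi_3$. Theorem 2 for two agents gives $\mathcal T\ge c\mu(12/5)^\mu$. Since $12/5>3^{3/4}$, the upper bound in part 1 of Theorem 2 fails without (6).

## 6 | CONCLUSION

Bounded time-varying delays can make push-sum exponentially slow on every fixed network. For bidirectional networks with equal self-weights, we determined the convergence time up to a constant factor on both sides of the threshold $\mu/\ell=\chi-1$, assuming (6) on one side. The exact exponent remains open for unequal self-weights, for weights violating (6), and for general directed graphs. The boundary regimes $\ell/\mu\to1/(\chi-1)$ and $\ell/\mu\to1$ are also not settled here.

## APPENDIX A: PROOF OF LEMMA 2

**Step 1: The schedule.** By translating the $\theta_i$, assume $\theta_1=\mu$. Write $k-\theta_j=nD+x$ with $0\le x<D$. We call $x_j(k)=x$ the *age* and $s_j(k)=(-1)^n$ the *sign* of $(j,k)$. For $(j,i)\in\mathcal E$, set
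$$d_{ij}^{(k)}=\max\{\tau_{ij}-x_j(k),\ \ell\}.$$
This schedule satisfies Assumption 2. By (4), each message arrives with its sign unchanged and with age
$$[x-\tau_{ij}+\ell]_+\le[x-\eta\mu]_+ . \tag{A1}$$

Consider a token that steps from $(j,k)$ to $(i,k+d_{ij}^{(k)})$ with probability $q_{ij}$. Its agent and age form a time-homogeneous Markov chain, and each transition determines the duration of the step. The sign changes only when the token stays at an agent at age $D-1$. We call this a *flip*.

Let $o$ be the state with agent $1$ and age $0$. Let $S\ge1$ be the number of steps until the next visit to $o$, and let $T\le\mu S$ be the elapsed time. Let $\xi\in\{-1,1\}$ be the product of the initial and final signs.

From any agent, there is a walk to agent $1$ whose length lies between $\lceil N/\eta\rceil$ and $\lceil N/\eta\rceil+N$. By (A1), a token following this walk ends at $o$. It does so with probability at least $p^{\lceil N/\eta\rceil+N}$. Hence, from every state,
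$$\mathbb P(S>n)\le C\exp(-cn). \tag{A2}$$

**Step 2: Flips are rare.** Start at $o$, and let $F$ be the event that one of the first $S$ steps is a flip. Put $\lambda=(1-1/\mu)/\bar q$. For large $\mu$, we have $\lambda>1$ and $\lambda^{-\eta\mu}\le1/\mu$.

Let $X_n$ be the age after $n$ steps, recorded as $D$ at the first flip. Before that flip, (A1) gives
$$\mathbb E\big[\lambda^{X_{n+1}}\mid\text{first $n$ steps}\big]\le\bar q\lambda^{X_n+1}+\lambda^{X_n-\eta\mu}+1\le\lambda^{X_n}+1 .$$
Stopping at the earlier of $S$ and the first flip yields $\lambda^D\,\mathbb P(F)\le1+\mathbb E S\le C$. Since $(1-1/\mu)^{-D}\le4^N$, we obtain
$$\mathbb P(F)\le C\bar q^D. \tag{A3}$$

**Step 3: A slowly growing harmonic function.** Let $z_1=1+A\bar q^D/\mu$, with a constant $A$ chosen below. For large $\mu$, we have $z_1^{\mu^3}\le2$. Thus $z_1^T\le2$ when $S\le\mu^2$. By (A2), from every state,
$$\mathbb E\big[z_1^T;\,S>\mu^2\big]\le\sum_{n>\mu^2}2^{n/\mu^2}C\exp(-cn)\le\bar q^D. \tag{A4}$$
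It follows that $g(z)=\mathbb E_o[\xi z^T]$ is continuous on $[1,z_1]$. By (A3) and (A4), $\mathbb E_o[z_1^T;F]\le C_1\bar q^D$, where $C_1$ does not depend on $A$.

From $o$, the time $T$ is a positive multiple of $D$, and $\xi=1$ outside $F$. Therefore
$$g(z_1)\ge z_1^D-2C_1\bar q^D\ge1+(A/3-2C_1)\bar q^D .$$
Take $A=6C_1$. Since $g(1)\le1$, there is $z\in[1,z_1]$ with $g(z)=1$. Define
$$h(j,x)=\mathbb E_{(j,x)}[\xi z^T],\qquad \phi_j(k)=s_j(k)\,z^k\,h(j,x_j(k)).$$
Because $h(o)=1$, conditioning on the first step shows that $\phi$ is harmonic at all times. By (A4), $|h|\le3$.

**Step 4: The initial condition.** We have $\phi_1(\mu)\ge1$ and $\phi_1(\mu+D)\le-1$. Since $\mu-\ell\ge\eta\mu$ and $D\le N\mu$, there are $t<t'$ in $[\mu,\mu+D]$ with
$$t'-t\le\mu-\ell,\qquad |\phi_1(t)-\phi_1(t')|\ge c .$$
Put $k_0=t-\ell$ and choose an edge $(j,1)$. The message sent along it at time $k_0$ may be redirected to arrive at either $t$ or $t'$. After recomputing the single value $\phi_j(k_0)$ from (3), the function is still harmonic at all times $k\ge k_0$. The two choices give values that differ by at least $pc$. For one of them, $|\phi_j(k_0)-\phi_1(k_0)|\ge pc/2$.

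Make that choice and move the time origin to $k_0$. Then $\operatorname{osc}\Phi^{(0)}\ge c$ and $\|\Phi^{(k)}\|_\infty\le Cz^k$. Lemma 1 gives $\Delta(k)\ge cz^{-k}$. Thus $\sigma_*\ge1/z$ and $\mathcal T\ge\mu\bar q^{-D}/A$.

Some agent $a$ satisfies $|\phi_a(0)-\frac1N\sum_i\phi_i(0)|\ge c$. Let $y^{(0)}$ be the indicator vector of $a$. By Lemma 1,
$$c\le\big|\Phi^{(k)}(\breve y^{(k)}-\bar y\breve\psi^{(k)})\big|\le Cz^k\,\|\breve y^{(k)}-\bar y\breve\psi^{(k)}\|_1 .$$
Every pair held by an agent or in transit has a ratio within $\mathrm{Err}(k)$ of $\bar y$, and the total $\psi$-mass is $N$. The last norm is therefore at most $N\,\mathrm{Err}(k)$, which proves (5). □

## APPENDIX B: PROOF OF LEMMA 3

Put $D=\lfloor\gamma\mu\rfloor+1$, so that $D>\gamma\mu\ge\mu/2$. We will choose integers $H,L\ge N$, independent of $\mu$ and $\ell$, and prove that
$$\Delta(H\mu)\le1-\varepsilon,\qquad \varepsilon=p^Lq^D/3. \tag{B1}$$
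By (2), this gives $\mathcal T\le H\mu/\varepsilon\le C\mu q^{-\gamma\mu}$.

Suppose that (B1) fails. By Lemma 1, there are a schedule and a $[0,1]$-valued function $\phi$, harmonic at times $0,\dots,H\mu-1$, such that every $\Phi^{(k)}$ with $k\le H\mu$ has an entry below $\varepsilon$ and an entry above $1-\varepsilon$.

### B.1 | Marks and case 1

For $0\le t\le H\mu$ and $0\le m\le L$, call $(i,t)$ a *red mark of level $m$* if $\phi_i(t)\le\varepsilon p^{-m}$. Call it a *blue mark of level $m$* if $1-\phi_i(t)\le\varepsilon p^{-m}$. A mark of level $m$ also has every higher level up to $L$. The *hop* along $(j,i)\in\mathcal E$ sends $(j,t)$ to $(i,t+d_{ij}^{(t)})$.

Marks have three properties.

**(M1)** A hop sends a mark of level $m<L$ at a time $t\le(H-1)\mu$ to a mark of the same colour and level $m+1$. This follows from (3), applied to $\phi$ or $1-\phi$.

**(M2)** If $(i,t)$ is red, then $\phi_i\le1/3$ on $[t,t+D]\cap[0,H\mu]$, because $\phi_i(s+1)\le\phi_i(s)/q$. If it is blue, then $\phi_i\ge2/3$ there. In particular, marks of opposite colours at one agent are more than $D$ apart.

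**(M3)** Any $N\mu$ consecutive times in $[0,H\mu]$ contain level-$N$ marks of both colours at every agent. Indeed, the first $\mu$ of these times contain level-$0$ marks of both colours, and at most $N-1$ hops lead to any given agent.

For case 1, take $L=N$ and $H=3N$. Choose a blue mark at agent 1 in $[N\mu,2N\mu)$. By (M3), the nearest red marks before and after it exist and are at most $N\mu$ apart. By (M2), they are more than $2D>N\mu$ apart. This contradiction proves case 1.

### B.2 | Blocks and their shifts

From now on, $\mathcal G$ is bidirectional. We first fix the constants.

In case 2, choose $\alpha\in(0,\beta)$ such that
$$q^{1-\alpha}+p\,q^{-\alpha\ell}\ge1. \tag{B2}$$
This is possible by continuity. A choice for the smallest $\ell$ satisfying the hypothesis works for all larger $\ell$. Define $\delta\in(0,1/2)$ by
$$1+2\delta=(2-\alpha)\gamma .$$
Choose an even $M>2N$ with $N/M\le\delta$ and $(M+2N)/(M-2N)\le1+\delta$.

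In case 3, choose an even $M>N(\lceil1/\eta\rceil+1)$. In both cases, set
$$n_*=N^2(2M+4),\qquad H=Nn_*+2,\qquad L=N+M(2HN+1).$$

**Blocks.** List the level-$m$ marks of an agent in time order, and divide the list into maximal runs of one colour. By (M2), the total number of runs over all agents is at most $2HN$. This number is non-decreasing in $m$. Hence there is $m_0\in[N,L-M]$ such that every agent has equally many runs at levels $m_0$ and $m_0+M$.

Call the runs at level $m_0+M$ *blocks*. Representatives of the level-$m_0$ runs alternate in colour, so they lie in distinct blocks. Since the counts agree, every block contains a mark of level $m_0$. Choose one as the *anchor* of the block.

Number the blocks of each agent consecutively, starting from $0$ or $1$ so that red blocks have even indices. By (M3), each block spans less than $N\mu$ iterations, and the index increases within any $N\mu$ consecutive times. Thus blocks $1,\dots,n_*-1$ exist at every agent and end before time $n_*N\mu=(H-2)\mu$.

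**Hops preserve the order of blocks.** Call a mark *movable* if it has level $m_0+M-1$ and time at most $(H-1)\mu$. Take two movable marks of opposite colours at one agent, at times $s<t$. Their images along a common edge have times $s'<t'$. Otherwise, (M2) would give
$$s'>t'+D>t+D>s+2D>s+\mu,$$
contrary to Assumption 2.

The *shift* of a movable mark along an edge is the block index of its image minus its own block index. It is even, because hops preserve colours.

Consider movable marks in blocks $n<n'$ of one agent. Inserting the anchors of the intermediate blocks gives an alternating sequence, whose order is preserved by the hop. The indices of the two images therefore differ by at least $n'-n$. In other words, *a mark in a later block has at least as large a shift*. In the first block, shifts are even and at least $-1$. Hence all shifts are non-negative.

**Shifts become constant.** Let $w_{ij}(n)$ be the shift along $(j,i)$ of the anchor of block $n$ at agent $j$, for $1\le n<n_*$. A hop to $i$ and back takes at most $2\mu<4D$ iterations. By (M2), it raises the index by less than $4$. Thus $w_{ij}(n)\in\{0,2\}$, and by monotonicity it changes at most once as $n$ increases.

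There are fewer than $N^2$ edges, while $[1,n_*-1]$ contains $N^2$ disjoint intervals of $2M+3$ indices. On one of these intervals, say $[n_1-1,n_1+2M+1]$ with $n_1\ge2$, every $w_{ij}$ is constant. Write its value as $2\omega_{ij}$. Monotonicity now gives the following property.

**(S)** Every movable mark in blocks $n_1,\dots,n_1+2M$ of agent $j$ has shift $2\omega_{ij}$ along $(j,i)$.

In particular, (S) applies to every hop of a walk of at most $M$ hops from an anchor of index $n_1$. The round-trip bound gives $\omega_{ij}+\omega_{ji}\le1$.

### B.3 | The shifts define an orientation

We claim that $\omega_{ij}+\omega_{ji}=1$ on every edge. Suppose instead that $\omega_{uv}=\omega_{vu}=0$ for two neighbours $u$ and $v$.

For $n_1\le n\le n_1+2M$, start at the anchor of block $n$ at $u$ and make $M$ hops between $u$ and $v$. By (S), the walk remains in blocks of index $n$. It ends at $u$, so it lasts less than $N\mu$ iterations. One of its hops therefore takes less than $N\mu/M$ iterations. In case 3, this is impossible because $N\mu/M<\eta\mu\le\ell$.

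In case 2, we obtain marks $(u,s_n)$ and $(v,s_n')$, both in blocks of index $n$, with
$$|s_n-s_n'|\le\delta\mu. \tag{B3}$$
We derive a contradiction in three steps.

**Step 1: Some edge has $\omega_{ij}=1$.** By (3), each level-$0$ red mark before time $(H-2)\mu$ leads to another one, either by a hop or by waiting one iteration. Follow such marks from a time less than $\mu$. By (M2), the initial block index is at most $2\le n_1$.

Waiting does not change the block. If all $\omega_{ij}$ were zero, then by monotonicity no hop would change the index either. The path would continue forever within blocks that end before $(H-2)\mu$, which is impossible.

**Step 2: Two consecutive pairs in (B3) are close.** From the anchor of block $n_1$ at $u$, walk to the edge found in Step 1, hop back and forth along it, and return to $u$, using $M$ hops in total. With shortest paths to and from that edge, the index increases by at least $K=M-2N$ within $M\mu$ iterations. Since blocks span less than $N\mu$ iterations,
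$$s_{n_1+K}-s_{n_1}\le(M+2N)\mu .$$
Thus $s_{n+1}-s_n\le(1+\delta)\mu$ for some $n$. By the symmetry between $\phi$ and $1-\phi$, we may suppose that block $n$ is red.

Put $b=\max\{s_{n+1},s_{n+1}'\}$. Then $0<b-s_n\le(1+2\delta)\mu$. By (M2) and (B3),
$$\phi_u\ge2/3\ \text{ and }\ \phi_v\ge2/3\quad\text{on }[b,\ b+D-\delta\mu]. \tag{B4}$$
This interval is non-empty because $\delta<1/2$.

**Step 3: A small value cannot cross this interval.** For $\{i,j\}=\{u,v\}$, equation (3) gives
$$\phi_j(t)\ge q\,\phi_j(t+1)+p\,\phi_i\big(t+d_{ij}^{(t)}\big).$$
By (B2), either $\phi_j(t+1)\le q^{-\alpha}\phi_j(t)$ or $\phi_i(t+d_{ij}^{(t)})\le q^{-\alpha\ell}\phi_j(t)$. Hence there is a path from $(u,s_n)$, consisting of waits and hops within $\{u,v\}$, whose value at each visited time $t$ is at most $\frac13q^{D-\alpha(t-s_n)}$. We follow it until its time first reaches or exceeds $b$.

Let $(j,b-x)$, $x\ge1$, be its last point before time $b$. Then
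$$\phi_j(b-x)\le\tfrac13q^{R+\alpha x},\qquad R=D-\alpha(1+2\delta)\mu\ge\gamma(1-\alpha)^2\mu .$$
Since $2/3\le\phi_j(b)\le q^{-x}\phi_j(b-x)$, we have
$$R<(1-\alpha)x. \tag{B5}$$
The next point of the path has time at least $b$ and value at most $q^R/(3\min\{p,q\})$. For large $\mu$, this value is below $2/3$. By (B4), the point is later than $b+D-\delta\mu$. A step takes at most $\mu$ iterations, so
$$x<(1+\delta)\mu-D. \tag{B6}$$
Combining (B5) and (B6) gives
$$(2-\alpha)D<(1+2\delta)\mu=(2-\alpha)\gamma\mu .$$
This contradicts $D>\gamma\mu$ and proves the claim.

### B.4 | From the orientation to a circular colouring

Let $a$ be the largest mean of $\omega$ over a simple directed cycle of $\mathcal G$, allowing cycles of length two. Let $Z$ be a cycle attaining it. Then $|Z|\le N$ and $a\ge1/2$.

We use the potential argument behind the orientation formula for $\chi$ [17]. The edge lengths $a-\omega_{ij}$ have no negative cycle. Shortest-path distances therefore give $f\in\mathbb R^N$ with $f_i-f_j\le a-\omega_{ij}$ for all $(j,i)\in\mathcal E$. Applying this to the reverse edge and using $\omega_{ji}=1-\omega_{ij}$, we get
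$$1-a\le f_i-f_j+\omega_{ij}\le a .$$
By (1), it follows that
$$a\ge1-1/\chi. \tag{B7}$$

In case 2, follow $Z$ once from an anchor of index $n_1$. By (S), the index increases by $2a|Z|$ within $|Z|\mu$ iterations. By (M2), $2aD<\mu$. Then (B7) gives $D<\gamma_{\mathcal G}\mu\le\gamma\mu$, a contradiction.

In case 3, put $r_2=\lceil1/\eta\rceil$ and $r_1=\lfloor r_2/(\chi-1)\rfloor+1$, so that
$$\frac1{\chi-1}<\frac{r_1}{r_2}\le\frac1{\chi-1}+\eta\le\frac\ell\mu .$$
From one anchor of index $n_1$, consider $r_1$ laps of $Z$ and, separately, $r_2$ laps of its reverse. Each walk has at most $M$ hops. Their indices increase by $2ar_1|Z|$ and $2(1-a)r_2|Z|$, respectively.

By (B7), the first walk ends in a strictly later block of the same agent. However, it lasts at most $r_1|Z|\mu$ iterations, while the second lasts at least $r_2|Z|\ell\ge r_1|Z|\mu$. This contradiction completes the proof of (B1). □

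## APPENDIX C: PROOFS OF THEOREMS 1 AND 2

All upper bounds follow from Lemma 3. For $\gamma=\gamma_{\mathcal G}$, we have $\beta=2/\chi$, so the hypothesis of case 2 is exactly (6). For the lower bounds, we verify (4) with $\eta/2$ in place of $\eta$.

On any graph with $\ell\le(1-\eta)\mu$, take $D=\lfloor\mu/2\rfloor$, $\theta_i=0$ and $\tau_{ij}=2D$. This gives the general lower bound in Theorem 1 and the lower bound in part 2 of Theorem 2.

On the directed ring $1\to2\to\dots\to N\to1$, take $D=\lfloor N\mu/2\rfloor$ and $\theta_i=i\mu$. Set $\tau_{i+1,i}=\mu$ for $i<N$, and $\tau_{1N}=2D-(N-1)\mu\in\{\mu-1,\mu\}$. This completes the proof of Theorem 1.

For part 1 of Theorem 2, let $f$ attain the maximum in (1). Choose integers $m_{ij}$ with $f_i-f_j+m_{ij}\in[1/\chi,\,1-1/\chi]$, and set
$$D=\lfloor\gamma_{\mathcal G}\mu\rfloor,\qquad \theta_i=\lfloor2Df_i\rfloor,\qquad \tau_{ij}=\theta_i-\theta_j+2Dm_{ij}.$$
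Then
$$\frac{\mu}{\chi-1}-2\le\frac{2D}\chi-1<\tau_{ij}<2D\Big(1-\frac1\chi\Big)+1\le\mu+1 .$$
Since $\tau_{ij}$ is an integer and $\ell\le\mu/(\chi-1)-\eta\mu$, we obtain $\ell+\eta\mu/2\le\tau_{ij}\le\mu$ for large $\mu$. Lemma 2 gives $\mathcal T\ge c\mu\bar q^{-\gamma_{\mathcal G}\mu}$. □
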